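# Multidimensional off-line bin-packing: The exponent of the average wasted space for small boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We pack $n$ independent random boxes with sides at most 1, without rotation, into $d$-dimensional cubes of fixed side $L$. Let $k$ be the integer part of the ratio of the bin volume to the mean item volume. Suppose that the item density is supported on a cube $(a,1]^d$ and is bounded above and away from zero there, and that $L$ is large in terms of this density. For $d=2$ we prove that the expected wasted space of an optimal packing is $n^{2/(k+1)}$, up to a factor $O(\log^4 n)$. For every $d\ge2$ it lies between $\Omega(n^{1-2/d})$ and $O(n^{1-2/d+O(1/L)})$. In contrast, on-line algorithms waste $\Omega(n^{1-1/d})$ and guillotine packings waste $\Omega(n^{1-1/(d-1)})$.

**Keywords:** Average-case analysis, box-packing, off-line packing, guillotine cuts, hypergraph matching.

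## 1 Introduction

In $d$-dimensional bin-packing, a list of boxes has to be placed, by translation and without overlap, into as few identical cubes as possible. An on-line algorithm commits each box to a bin before it sees the next one. An off-line algorithm sees the whole list. On random input, both are judged by the expected empty space in the bins they use.

Earlier work concentrates on unit bins and sides uniform on $(0,1]$. Off-line, Karp, Luby and Marchetti-Spaccamela [12] obtained wasted space $O(\sqrt n\log n)$ for $d=2$ and $O(n^{1-1/d})$ for $d\ge3$. See [13, 5] for later work in the plane. On-line, Chang, Wang and Kankanhalli [4] obtained $O(n^{(d+1)/(d+2)})$ with their algorithm `HashPacking`. They also proposed an off-line version, which repacks the leftover items in rounds of growing tolerance. It gives order $\sqrt n$ for $d=1$, but they did not find a good bound for it in higher dimensions.

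In one dimension the picture changes when the items are smaller than the bin. If they are uniform on an interval from zero to at most half the bin size, the expected wasted space is $O(1)$ [2]. We ask what happens to boxes. For uniform items and bins of integer side $L$, the best upper bounds we know of come from packing unit cubes as above and stacking them.

Call a density *regular* if it is supported on a cube $(a,1]^d$, $0\le a<1$, and is bounded above and away from zero there. Let $k$ be as in the abstract, and let $W_n$ be the wasted space of an optimal packing. We prove the following.

* For $d=2$, a regular density and large $L$, the quantity $E[W_n]$ is $O(n^{2/(k+1)})$ and $\Omega(n^{2/(k+1)}/\log^4n)$ (Theorem 2). The exponent depends on the density only through the mean area. For uniform items, $k=\lfloor4L^2\rfloor$.
* For $d\ge2$, a regular density and large $L$, the quantity $E[W_n]$ is $\Omega(n^{1-2/d})$ and $O(n^{1-2/d+O(1/L)})$ (Theorem 3).
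* For every bounded density and every $L\ge1$, on-line algorithms waste $\Omega(n^{1-1/d})$ and guillotine packings waste $\Omega(n^{1-1/(d-1)})$ (Theorem 1).

In three dimensions, for example, the on-line and guillotine exponents are at least $2/3$ and $1/2$, while the optimal exponent approaches $1/3$. The upper bounds concern the optimal packing, and we make no claim about running time.

The planar exponent arises because a tiling by $k$ rectangles has at most $k-1$ degrees of freedom. In higher dimensions we use a second effect: boxes whose cross-sections differ by $\sqrt\varepsilon$ can be arranged so that only $O(\varepsilon)$ space is lost.

Several ingredients are borrowed. The rounds follow the proposal in [4], combined with iterative absorption [8] and Kahn's edge-colouring theorem [10]. Our pinwheels and sheared grids are modelled on the Pythagorean tiling and its analogues with cubes of two sizes [3]. That a slight misalignment can reduce waste goes back to Erdős and Graham [7]. Lemma 1 is a relative of Tarsi's lemma [1], and Lemma 7 uses the area-universality of guillotine layouts [6].

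## 2 Definition

Fix $d\ge2$ and a real $L\ge1$. An *item* is a box with sides $x=(x_1,\dots,x_d)\in(0,1]^d$ and volume $v(x)=\prod_i x_i$. A *bin* is a copy of $[0,L]^d$. The *wasted space* of a packing is the volume of its bins minus the volume of its items. The items are independent with a bounded density $f$. Put
$$\bar v=E[v(X)],\qquad \kappa=L^d/\bar v,\qquad k=\lfloor\kappa\rfloor .$$
When $f$ is regular, we write $Q=(a,1]^d$ for its support and fix $\Lambda$ with $1/\Lambda\le f\le\Lambda$ on $Q$.

A *guillotine cut* splits a box into two boxes. A packing is *guillotine* if successive cuts that avoid the interiors of the items can split each bin into pieces holding at most one item each. The *intensity* of a random list of boxes is the density of the expected counting measure of their side vectors.

Except in Section 4, constants may depend on $d$, $L$ and $f$. "Large $L$" means larger than a bound depending only on $d$ and $f$. Inequalities between densities are meant almost everywhere.

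## 3 Lower bounds

With probability tending to 1, every packing uses at least $(1/\kappa-o(1))n$ bins, by volume. At most $n/(k+1)$ bins hold more than $k$ items. Put $3c=1/\kappa-1/(k+1)>0$. Fix $\delta>0$ such that an item has a side below $\delta$ with probability less than $c$. Then, with probability tending to 1, every packing has at least $cn$ bins that hold at most $k$ items, all with sides at least $\delta$.

Call a set of at most $k$ items with sides at least $\delta$ *$\varepsilon$-tight* if it fits in one bin with wasted space at most $\varepsilon$. A bin holding such a set is also called $\varepsilon$-tight. By Markov's inequality,
$$E[\text{number of }\varepsilon\text{-tight bins}]\le cn/4\quad\Longrightarrow\quad E[\text{wasted space}]=\Omega(n\varepsilon).\tag{1}$$

**Lemma 1** *Suppose that a $q_1\times\dots\times q_d$ array of cells is partitioned into $j$ rectangular bricks, and that every interior grid hyperplane carries a face of a brick. Then $\sum_i(q_i-1)\le j-1$.*

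**Proof** Every interior hyperplane $H$ carries the lower face of some brick. Among these bricks, let $B(H)$ be one whose lowest cell has the least coordinate sum. It is not the brick at the origin, so it suffices to show that $H\mapsto B(H)$ is injective.

Suppose that $B(H)=B(H')$, with $H$ and $H'$ normal to $e_1$ and $e_2$, say. Let $b$ be the lowest cell of this brick. The cells $b-e_1$ and $b-e_2$ lie in two different bricks, and one of these misses $b-e_1-e_2$. By symmetry, let it be the brick containing $b-e_2$. Its lower face lies on $H$, and its lowest cell has a smaller coordinate sum than $b$. This is a contradiction. □

**Lemma 2** *For $j\le k$ and small $\varepsilon$, the probability that $j$ items form an $\varepsilon$-tight set is $O(\varepsilon^{d(j+1)/2}\log^{2dj}(1/\varepsilon))$.*

**Proof** Consider a bin in which $j$ such items leave space at most $\varepsilon$. In direction $i$, the $2j$ face coordinates divide $[0,L]$ into $2j+1$ gaps, some possibly of length zero. Let $p_i(\theta)+1$ be the number of gaps longer than $\theta$. Put $\theta_0=\delta/(2j+2)$. Every item spans a gap longer than $\theta_0$ in every direction.

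Let $\theta_1,\dots,\theta_d\le\theta_0$ satisfy $\prod\theta_i\ge\varepsilon$. Keep only the gaps longer than $\theta_i$ in direction $i$. A product of kept gaps has volume greater than $\varepsilon$, so it cannot be empty, and hence it lies inside an item. The items therefore partition the array of these products into $j$ bricks. A face coordinate separates any two consecutive kept gaps. Lemma 1 gives $\sum_i p_i(\theta_i)\le j-1$. With $\varepsilon'=\varepsilon\theta_0^{2-d}$, it follows that
$$p_i(\theta)+p_{i'}(\varepsilon'/\theta)\le j-1\qquad(i\ne i',\ \ \varepsilon'/\theta_0\le\theta\le\theta_0).$$

Let $G_i$ be the product of $\max(1,g/\varepsilon)$ over the gaps $g$ in direction $i$, omitting one longest gap. Then
$$\log G_i=\int_{\varepsilon'/\theta_0}^{\theta_0}p_i(\theta)\frac{d\theta}{\theta}+O(1).$$
Hence $G_iG_{i'}=O(\varepsilon^{-(j-1)})$ for $i\ne i'$, and $\prod_iG_i=O(\varepsilon^{-d(j-1)/2})$.

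Classify these bins by the order of the faces, the omitted gaps, and the integers $\lceil\log_2\max(1,g/\varepsilon)\rceil$ for the other gaps. There are $O(\log^{2dj}(1/\varepsilon))$ classes. Within a class, the item sides are fixed affine functions of the non-omitted gaps. So the vectors of sides in one class are covered by $O(\varepsilon^{-d(j-1)/2})$ cubes of side $O(\varepsilon)$ in $\mathbb R^{dj}$. Each cube has probability $O(\varepsilon^{dj})$. □

**Theorem 1** *Let $f$ be bounded, $d\ge2$ and $L\ge1$.*

1. $E[W_n]=\Omega\big(n^{1-\frac{2(k-1)}{d(k+1)}}/\log^4n\big)$.
2. *The best guillotine packing has expected wasted space $\Omega(n^{1-1/(d-1)})$.*
3. *Every on-line algorithm has expected wasted space $\Omega(n^{1-1/d})$, even if it is randomized, knows $n$ and $f$, and may rearrange the items within a bin.*

**Proof** For part 1, take $\varepsilon=n^{-2(k-1)/(d(k+1))}\log^{-4}n$. For $j\le k$ we have $(j-1)/(j+1)\le(k-1)/(k+1)$. By Lemma 2, the expected number of $\varepsilon$-tight $j$-sets is therefore $O(n\log^{-2d}n)$. Apply (1).

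For part 2, consider an $\varepsilon$-tight bin with at least two items, and a deepest cut that separates items. Each of its two pieces holds exactly one item, and the sides of the piece exceed those of the item by at most $\varepsilon/\delta^{d-1}$. So these two items agree to within $O(\varepsilon)$ in $d-1$ sides. The expected number of such pairs is $O(n^2\varepsilon^{d-1})$, and that of tight single items is $O(n\varepsilon^d)$. Apply (1) with $\varepsilon$ a small multiple of $n^{-1/(d-1)}$.

For part 3, let $x$ be the last item to enter an $\varepsilon$-tight bin. For each $i$, some line through $x$ in direction $i$ avoids the faces parallel to it and has empty length at most $\varepsilon/\delta^{d-1}$. Thus $x_i$ is within $O(\varepsilon)$ of $L$ minus the sum of the $i$-th sides of a subset of the earlier items in that bin. Given the past, the next item can therefore make some bin tight with probability $O(n\varepsilon^d)$. The expected number of tight bins is $O(n^2\varepsilon^d)$. Apply (1) with $\varepsilon$ a small multiple of $n^{-1/d}$. □

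## 4 Tiling one bin

This section constructs random tilings with a prescribed central box, a prescribed number of boxes and a prescribed intensity. Constants here depend only on $d$, $a$ and $\Lambda$.

Given $u$ and $x$, split $[0,L]$ in direction $i$ into
$$P_i^-=[0,u_i],\qquad P_i^0=[u_i,u_i+x_i],\qquad P_i^+=[u_i+x_i,L].$$
The *centre* is $\prod_iP_i^0$. For $\sigma\in\{-,+\}^d$, put $\sigma_0=-\sigma_d$. The *arm* $\sigma$ is the box whose $i$-th side is $P_i^{\sigma_i}\cup P_i^0$ if $\sigma_i=\sigma_{i-1}$, and $P_i^{\sigma_i}$ otherwise.

The cell $\prod_iP_i^{s_i}$ lies in arm $\sigma$ exactly when $\sigma_i=s_i$ for $s_i\ne0$ and $\sigma_i=\sigma_{i-1}$ for $s_i=0$. These equations have exactly one solution if $s\ne0$, and none if $s=0$. So the centre and the $2^d$ arms tile the bin. A *pinwheel tiling* is obtained by subdividing each arm with guillotine cuts. We allow the centre to have sides of length zero.

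**Lemma 3** *There is an $L_1$ with the following property. Let $L\ge L_1$ and $x\in[0,1]^d$. Let $g$ be a probability density on $Q$ with $1/\Lambda\le g\le\Lambda$, and let $J$ be an integer with $J\int vg=L^d-v(x)$. Then there is a random pinwheel tiling with centre $x$ and exactly $J$ other boxes, whose intensity is $Jg$. Each arm contains at least $\frac45 2^{-d}J$ boxes.*

**Proof** *Step 1: fillers.* Put $b=\max(a,1/2)$ and $w=1-b$. For every $s$ above some $s_0$, two consecutive integers $r\ge2$ satisfy $|s/r-(1+b)/2|\le w/4$. For such an $r$, take $U_1,\dots,U_r$ independent and uniform on $[0,w/4]$. The lengths $s/r+U_l-U_{l+1}$, with indices modulo $r$, add up to $s$. They lie in $(b,1)$ and have densities at most $4/w$.

Taking products, every box with sides at least $s_0$ has a random grid tiling by a fixed number of boxes with sides in $Q$. This number and the intensity are both at most a constant times the volume. We call these boxes *fillers*.

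Suppose that a box with sides at least $s_0$ sits in a corner of a larger box, with margin at least $s_0$ in every direction. The remainder splits by guillotine cuts into $d$ slabs, and these can be tiled by fillers.

For a cube of side $\ell\ge s_0$, let $T_0$ be a filler tiling with $n_0$ boxes. We may choose it so that one column can be recut into $r+1$ pieces instead of $r$. This gives a random guillotine tiling $T_1$ with $n_0+1$ boxes and bounded intensity.

*Step 2: blocks.* A *block* is a guillotine tiling of a cube of side $\ell$. We claim that for suitable integers $\ell$ and $n_1$, every positive function $h$ on $Q$ with $\sup h\le2\Lambda^2\inf h$ is the intensity of a finite measure on blocks with at most $n_1$ boxes each.

Take a small $\delta<1/4$, with $\delta\le a$ if $a>0$. Let $y\in Q$. In each direction with $y_i<\delta$, follow the interval of length $y_i$ by a second interval, with independent uniform length in $(1/4,1/2)$. The product is a grid of at most $2^d$ boxes with sides in $Q$. One of them is $y$, and the outer sides lie in $[\delta,1]$.

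Lay copies of this grid in a corner of the cube, as many in each direction as fit in length $\ell-s_0$. For large $\ell$ there are $\nu\ge(\ell/2)^d$ copies. Tile the remaining volume, which is $O(\ell^{d-1})$, by fillers. The number of boxes is bounded by some $n_1$ depending on $\ell$ and $\delta$.

Give this block weight $1/\nu$, and integrate over $y$ against a function $h_0$. The resulting intensity is $h_0+\Phi h_0$, where $\Phi$ is a linear operator on $L^\infty(Q)$. The companions of $y$ contribute at most $2^d\cdot4\delta$ to $\|\Phi\|$, and the fillers contribute $O(1/\ell)$. Choose $\delta$ and $\ell$ so that $\|\Phi\|\le1/(8\Lambda^2)$. Then $h_0=(1+\Phi)^{-1}h$ satisfies $\|h_0-h\|_\infty\le\frac12\inf h$. So $h_0\ge0$, which proves the claim.

*Step 3: the bin.* Take $u_i=L/2$ and $m=\lfloor(L/2-1-s_0)/\ell\rfloor$. Place $m^d$ cubes of side $\ell$ in a corner of each arm, and tile the rest of the arms by fillers. The number $n_2$ of these fillers and their intensity $h_1$ are both $O(L^{d-1})$.

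Reserve $2n_1$ of the cubes, and let $m'$ be the number of the others. Let $h_2$ be $n_1$ times the sum of the intensities of $T_0$ and $T_1$. Put $h=Jg-h_1-h_2$. Since $J\ge L^d/2$, Step 2 applies to $h$ when $L$ is large. Comparing volumes gives $\int vh=m'\ell^d$. So the measure from Step 2 is $m'$ times the law of a random block.

Let $F$ be the nondecreasing quantile function of the number of boxes in this block, and let $U$ be uniform on $(0,1)$. For $l=0,\dots,m'-1$, draw a block conditioned to have $F((l+U)/m')$ boxes. Together these blocks have intensity $h$. Their total number $Z$ of boxes satisfies $|Z-EZ|\le n_1$, because $F$ is monotone with values in $[0,n_1]$. Moreover $EZ=\int h=J-n_2-n_1(2n_0+1)$ is an integer.

Use $T_1$ in $n_1-(Z-EZ)$ of the reserved cubes and $T_0$ in the others. There are now exactly $J$ boxes, with intensity $h+h_1+h_2=Jg$. Finally, sort all blocks by their numbers of boxes and deal them to the arms in turn. The arms then differ by $O(L^{d-1})$ boxes, which gives the last assertion. □

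## 5 Packing in rounds

From now on $f$ is regular. Each bin will be filled by one item, its *root*, together with $J$ items that have not been inspected before. Let $\tau>0$ be the variance of $v(X)$, and define
$$\Delta(x,J)=L^d-v(x)-J\bar v,\qquad I_{x,J}(y)=f(y)\Big(J+\Delta(x,J)\frac{v(y)-\bar v}{\tau}\Big).$$
Then $\int I_{x,J}=J$ and $\int vI_{x,J}=L^d-v(x)$. We only use values $J\ge2$ with
$$|\Delta(x,J)|\le J\tau/2\quad\text{for all }x\in[0,1]^d.\tag{2}$$
For these, $g=I_{x,J}/J$ lies between $f/2$ and $3f/2$. So Lemma 3 can be applied to $g$, with $2\Lambda$ in place of $\Lambda$.

Put $\gamma=1/(2k)$, and let $C_1$ be a constant to be fixed later. A set of items is *$N$-spread* if the following holds for all $0\le t\le d$ and $1\le q\le N$. When any $t$ directions of $(0,1]^d$ are each cut into $q$ equal parts, every resulting cell contains at most $C_1+N^{1+\gamma}q^{-t}$ of the items.

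Let $\mathcal J$ be a finite set of integers satisfying (2), and let $\rho>1$. We call $(\mathcal J,\rho)$ *admissible* if for every $C_1$ and every $\zeta>0$ there is a $C$ with the following property. For every $B\ge1$ and all sufficiently large $N$, put $\varepsilon=(B/N)^{1/\rho}$. Then there are sub-probability densities $w_{x,J}$ on $Q^J$, for $x\in Q$ and $J\in\mathcal J$, that satisfy (R1)–(R4). Here $w^S$ denotes the marginal on a set $S$ of positions.

* **(R1)** If $w_{x,J}(y)>0$, then $x$ and the $J$ items of $y$ fit in one bin with wasted space at most $C\varepsilon$.
* **(R2)** The sum of the $J$ one-item marginals of $w_{x,J}$ is within $\zeta^2$ of $I_{x,J}$ in $L^1$.
* **(R3)** $w_{x,J}^S\le CN^{|S|}/B$ for every nonempty $S$.
* **(R4)** If $|S|\ge2$ and $A$ is an $N$-spread set of at most $N$ items, then $\sum_{x\in A}w_{x,J}^S\le CN^{|S|}/B$.

We use the following theorem of Kahn [10]. See [11, Theorem 2.4] and the remark there on repeated edges.

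**Kahn's theorem** *For all $r$ and $\zeta>0$ there is a $\delta>0$ with the following property. Let a multi-hypergraph have edges of size at most $r$ and degrees at most $D$, and let every pair of vertices lie in at most $\delta D$ edges. Then its edges can be partitioned into at most $(1+\zeta)D$ matchings.*

The first lemma gives a fractional packing in which almost every root is almost fully used.

**Lemma 4** *Let $(\mathcal J,\rho)$ be admissible, $J^*=\max\mathcal J$, and let $\zeta,\delta>0$ be small. The following holds for a suitable $B$ and all large $N$. Let $A$ be an $N$-spread set of roots with numbers $J_x\in\mathcal J$, such that*
$$\sum_{x\in A}J_x=N,\qquad\Big|\sum_{x\in A}\Delta(x,J_x)\Big|\le N^{0.9}.\tag{3}$$
*Draw $N$ fresh items. Call a root $x$ together with an ordered list of $J_x$ distinct fresh items an edge. Then the edges can be given nonnegative weights such that*

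* *every edge of positive weight fits in one bin with wasted space $O(N^{-1/\rho})$;*
* *the total weight is at most $1+2\zeta$ at each item and at most $\delta$ at each pair of items;*
* *the expected total weight at each root is at least $1-8J^*\zeta$.*

**Proof** Write $w_x=w_{x,J_x}$. Give the edge $e=(x;y^{(1)},\dots,y^{(J)})$ the provisional weight
$$t(e)=\frac{w_x(y)}{N^J\prod_lf(y^{(l)})}.$$
The *load* of an item or a pair is the total provisional weight of the edges containing it. An edge is *good* if its items have load at most $1+2\zeta$ and its pairs have load at most $\delta$. We keep the weights of good edges and set the others to zero. The first two assertions then hold, and it remains to prove the third.

Let $\lambda$ be the sum of all one-item marginals of all the $w_x$, divided by $Nf$. By (R2) and (3), $\int|\lambda-1|f\le2\zeta^2$ for large $N$. So the set $Y=\{\lambda>1+\zeta\}$ has $\int_Yf\le2\zeta$. We also have $I_{x,J}\le2Jf$. By (R2) again, each $w_x$ gives mass at least $1-6J^*\zeta$ to the lists that avoid $Y$.

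We need two conditional estimates. Condition on the sizes of a set $Z$ of at most $2J^*$ fresh items. Sum over the boundedly many ways in which members of $Z$ can occupy a set $S$ of positions, and integrate out the other positions. Then (R3) and (R4) give:

* (a) for each root, the edges through it that meet $Z$ have expected total weight $O(1/B)$;
* (b) the edges that meet $Z$ at least twice have expected total weight $O(1/B)$.

The implied constants do not depend on $B$ or $N$.

Now fix an edge $e$, and condition on the sizes of its fresh items, all outside $Y$. By (a) and (b), every pair in $e$ has expected load $O(1/B)$.

Let $p$ be an item of $e$. Split its load into two parts. The first comes from edges containing no fresh item of $e$ other than possibly $p$, and the second from the remaining edges. The second part has mean $O(1/B)$ by (a) or (b). The first part has mean at most $1$ if $p$ is the root, and at most $\lambda(p)\le1+\zeta$ otherwise.

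Two terms of the first part are independent unless their edges share an unconditioned item. Its variance is therefore at most
$$\sum_{e'}E\Big[t(e')\sum_{e''}t(e'')\Big],$$
where $e''$ runs over the edges through $p$ that share an unconditioned item with $e'$. Condition on $e'$ as well, and apply (a) or (b) to the fresh items of $e$ and $e'$. The inner sum has conditional mean $O(1/B)$, so the variance is $O(1/B)$.

By the inequalities of Markov and Chebyshev, we can choose $B$ so that $e$ is good with conditional probability at least $1-\zeta$. With $J=J_x$, the expected weight of the good edges at $x$ is
$$\frac{N(N-1)\cdots(N-J+1)}{N^J}\int w_x(y)\Pr(e\text{ is good}\mid y)\,dy\ \ge\ 1-8J^*\zeta.\qquad\square$$

**Lemma 5** *Let $(\mathcal J,\rho)$ be admissible, $0<\eta<1$, and $N$ large. Let $A$ be $N$-spread and satisfy (3). Given $N$ fresh items, one can choose at random disjoint edges, each fitting in a bin with wasted space $O(N^{-1/\rho})$, such that:*

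* *each root is left unpacked with probability at most $\eta$;*
* *except with probability $e^{-\Omega(N)}$, at most $\eta|A|$ roots are left unpacked.*

**Proof** Choose a small $\zeta$ with $12J^*\zeta\le\eta^2/2$. Take $\delta$ from Kahn's theorem with $r=J^*+1$, and apply Lemma 4. For a very large $D$, take $\lfloor Dt/(1+2\zeta)\rfloor$ copies of each edge of weight $t$. Partition them into $\lfloor(1+\zeta)D\rfloor$ matchings, some possibly empty, and pick one uniformly. Each root is missed with probability at most $12J^*\zeta\le\eta^2/2$.

Let $U$ be the least number of unpacked roots over all choices of disjoint edges obeying the waste bound. Then $EU\le\eta^2|A|/2$. Changing one fresh item changes $U$ by at most 1, and $|A|\ge N/J^*$. By the bounded differences inequality [14], $U\le\eta|A|$ except with probability $e^{-\Omega(N)}$.

If the random matching misses more than $\eta|A|$ roots, replace it by a choice attaining $U$. By Markov's inequality this happens with probability at most $\eta/2$. So each root is missed with probability at most $\eta^2/2+\eta/2\le\eta$. □

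Suppose now that $(\{J^-,J^+\},\rho)$ is admissible and
$$J^-+1<\kappa<J^++1\le2J^-.\tag{4}$$
Put $\alpha=1-1/\rho$. The procedure `RoundPacking` reads the list in order. Let $n'$ be the number of unread items, and $R$ the set of items that have been read but not packed.

1. If $n'\le n^\alpha$, give each remaining item its own bin and stop.
2. Put $m=\lfloor n'/(2J^++2)\rfloor$. Read $m-|R|$ items. Together with $R$, they form the set $A$ of roots.
3. Choose $J_x\in\{J^-,J^+\}$ so that (3) holds, with $N=\sum J_x$.
4. Read $N$ items, fill bins by Lemma 5, and return to step 1.

If a step cannot be carried out, or $A$ is not $N$-spread, the procedure *fails* and gives each remaining item its own bin.

**Lemma 6** *With a suitable $\eta$, the expected wasted space of `RoundPacking` is $O(n^\alpha)$.*

**Proof** Let $n$ be large. A round reads at most $n'/2$ items, and $N\ge n'/5$. Put
$$\theta=\tfrac14\bar v\min(1,\ \kappa-1-J^-,\ J^++1-\kappa),\qquad\beta=\alpha\gamma/4,\qquad s=\lceil\beta\log_2n\rceil.$$
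Choose $\eta$ with $3\eta(J^++1)\le\theta$ and $\eta\le2^{-2/\beta}$. Each of the following events has probability $O(1/n)$.

1. Some $l\ge n^{\alpha/2}$ consecutive items have $|\sum(v-\bar v)|>l^{2/3}$. Here we use Hoeffding's inequality [9].
2. For some $N$ with $n^{\alpha/2}\le N\le n$, the last $\min(n,\lfloor N^{1+\gamma/2}\rfloor)$ items of the list are not $N$-spread. By the binomial tail bound, a given cell is overfull with probability at most $(e\Lambda N^{-\gamma/2})^{C_1}$. There are polynomially many cells, so it suffices to fix $C_1$ large in terms of $d$, $\alpha$ and $\gamma$.
3. Some round leaves more than $\eta m$ roots unpacked. Here we use Lemma 5.
4. Some item is an unpacked root in $s$ rounds. The items read in step 4 are independent of the past, so for a given item this has probability at most $\eta^s\le n^{-2}$.

Assume that none of these events occurs. We show that the procedure does not fail.

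Since $N=\sum J_x$, a round leaves at most $\eta m(J^++1)$ items unpacked. The next value of $m$ is at least $m/3$. Hence $|R|\le\theta m$ at the start of every round, and step 2 can be carried out. Since the first event does not occur, $|\sum_{x\in A}(v(x)-\bar v)|\le2\theta m$. Now
$$\sum_{x\in A}\Delta(x,J)=m\bar v(\kappa-1-J)-\sum_{x\in A}(v(x)-\bar v)$$
is positive for $J=J^-$ and negative for $J=J^+$. Switching the roots from $J^-$ to $J^+$ one at a time, we reach a choice with sum $O(1)$. So step 3 can be carried out.

Every root was read in the current round or in one of the $s$ preceding rounds. It is therefore among the last $2^sn'\le2n^\beta n'\le N^{1+\gamma/2}$ items of the list. Thus $A$ is $N$-spread.

A round wastes $O(mN^{-1/\rho})=O(n'^\alpha)$, and $n'$ decreases geometrically. At the end, $O(n^\alpha)$ items receive their own bins. The four exceptional events add $O(1)$ to the expectation. □

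## 6 Two-dimensional bin-packing

Let $d=2$. A *pattern* specifies a tree of guillotine cuts in each of the four arms. Number the centre $0$ and the other boxes $1,\dots,J$. Their sides are affine functions of $u$, $x$ and the cut positions. As these parameters range over all real values, the vector of sides $z=(z^{(0)},\dots,z^{(J)})$ ranges over an affine space $H$.

The space $H$ is the product of a space of widths and a space of heights. Every point of $H$ with all coordinates positive describes a tiling. For $S\subseteq\{0,\dots,J\}$, let $c(S)$ be the codimension of the projection of $H$ in $(\mathbb R^2)^S$. The five *parts* are the centre and the four arms.

**Lemma 7** *If $S$ is nonempty and contains exactly $r$ whole parts, then $c(S)\le|S|-1+\max(0,r-3)$.*

**Proof** The parts have sides
$$(x_1,x_2),\quad(u_1,u_2+x_2),\quad(L-u_1,u_2),\quad(L-u_1-x_1,L-u_2),\quad(u_1+x_1,L-u_2-x_2).$$
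By inspection, the sides of any $r\ge1$ parts have rank at least $\min(r+1,4)$ as functions of $(u,x)$.

Inside an arm, the fractions of its area taken by its boxes can be prescribed freely, since they determine the cuts recursively. So the positive points of $H$ are smoothly parametrized by $(u,x)$ and these fractions. We bound the dimension $2|S|-c(S)$ of the projection from below by exhibiting independent smooth functions of $z_S$.

If $r\ge1$, take the sides of the $r$ whole parts. Take also the areas of the boxes of $S$, omitting one box from each whole part. These $|S|-r$ areas can be varied freely with $(u,x)$ fixed. The total rank is at least $\min(r+1,4)+|S|-r$.

If $r=0$, take the areas of all boxes of $S$ and the aspect ratio of one of them. The areas can be varied freely with $(u,x)$ fixed. We can also change the aspect ratio of that box's arm while keeping its area and fractions, and then restore the areas of the boxes of $S$ in the other arms. The rank is $|S|+1$. □

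**Lemma 8** *Let $L$ be large, $J_0\in\{k-2,k-1\}$ and $\rho=1+2/J_0$. Then $(\{J_0,\dots,k\},\rho)$ is admissible.*

**Proof** Here $|\Delta(x,J)|\le3$, so (2) holds. We use only patterns with $J\ge J_0$ in which every arm has at least $J/5$ boxes. For these we claim that
$$c(S)\le\rho(|S|-1)\quad\text{for all nonempty }S,\tag{5}$$
$$c(S)\le\rho(|S|-1)-2/k\quad\text{if }0\notin S\text{ and }|S|\ge2.\tag{6}$$
If $r\le3$, both follow at once from Lemma 7. If $r=4$, then $|S|-1\ge3J/5>J_0/2$. If $r=5$, then $|S|-1\ge J_0$. This proves (5). The remaining case of (6) is that $S$ consists of the four arms. Then $c(S)\le J$, and $\rho(J-1)-J\ge1-2/J_0\ge2/k$.

Fix $J$ and $x^*\in[0,1]^2$. Lemma 3 gives a random pattern and a point $z\in H$ with $z^{(0)}=x^*$, whose other boxes have intensity $I_{x^*,J}$. Let $\vec H$ be the linear space parallel to $H$. For each pattern, fix a linear map $T:\mathbb R^2\to\vec H$ whose $0$-th component is the identity. Let $\xi$ be uniform in the unit ball of $\{h\in\vec H:h^{(0)}=0\}$, and let the $U^{(l)}$ be uniform in $[0,1]^2$. Given the pattern, these are independent of each other and of $z$.

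For $s>0$ and $x\in Q$ with $|x-x^*|<s$, put
$$z'=z+T(x-x^*)+s\xi,\qquad Y^{(l)}=z'^{(l)}-\varepsilon U^{(l)}\quad(1\le l\le J).$$
Let $w_{x,J}$ be the density of $Y$, restricted to $Q^J$. If $Y\in Q^J$, then $z'$ is positive, so it is a tiling with centre $x$. This gives (R1).

Given the pattern, $Y^{(l)}-z^{(l)}$ is independent of $z$, and it is $O(s)$ when $\varepsilon\le s$. There are finitely many patterns, and translation is continuous in $L^1$. So as $s\to0$, the intensity of $Y$ tends to $I_{x^*,J}$ in $L^1(\mathbb R^2)$, uniformly in such $x$ and $\varepsilon$. In particular $\Pr(Y\notin Q^J)\to0$. Also $I_{x,J}\to I_{x^*,J}$. Hence (R2) holds for some $s=s(x^*)>0$ and all $\varepsilon\le s$. Finitely many of the balls $|x-x^*|<s(x^*)$ cover $[0,1]^2$. We use only these, so all constants are uniform in $x$.

Fix a pattern and a nonempty $S\subseteq\{1,\dots,J\}$, and write $S'=S\cup\{0\}$. The vector $s\xi_S$ has a bounded density on a subspace of codimension $c(S')$. Therefore this pattern contributes $O(\varepsilon^{-c(S')})$ to $w^S_{x,J}$. By (5) this is $O((N/B)^{|S|})$, which gives (R3).

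For (R4), put $t=c(S')-c(S)$. Since $H$ is a product, exactly $t$ of the two sides of the centre are affine functions of $z_S$ on $H$. So the pattern contributes to $w^S_{x,J}(y)$ only if $t$ sides of $x$ are within $O(\varepsilon)$ of values determined by $y$. An $N$-spread set has $O(1+N^{1+\gamma}\varepsilon^t)$ such members, by the definition with $q=\lfloor1/\varepsilon\rfloor$. By (5) and (6), their total contribution is at most a constant times
$$\varepsilon^{-c(S')}+N^{1+\gamma}\varepsilon^{-c(S)}\ \le\ (N/B)^{|S|}+N^\gamma\varepsilon^{2/k}\cdot N(N/B)^{|S|-1}.$$
Since $\rho\le2$ and $\gamma=1/(2k)$, we have $N^\gamma\varepsilon^{2/k}\le1$ for large $N$. This proves (R4). □

**Theorem 2** *Let $d=2$, let $f$ be regular and let $L$ be large. Then*
$$E[W_n]=O\big(n^{2/(k+1)}\big)\qquad\text{and}\qquad E[W_n]=\Omega\big(n^{2/(k+1)}/\log^4n\big).$$

**Proof** The lower bound is Theorem 1. If $\kappa$ is not an integer, apply Lemmas 6 and 8 with $J^-=J_0=k-1$ and $J^+=k$. Then $\rho=(k+1)/(k-1)$ and $\alpha=2/(k+1)$.

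Suppose that $\kappa=k$. Run `RoundPacking` with $J^-=k-2$, $J^+=k$ and stopping exponent $\alpha=2/(k+1)$, with the following change. While $n'>n^{3/4}$, take $J_x=k-1$ for every root, and use Lemma 8 with $J_0=k-1$. Afterwards use the ordinary step 3, and Lemma 8 with $J_0=k-2$.

The only new point in the proof of Lemma 6 is to check (3) in the early rounds. There $\Delta(x,k-1)=\bar v-v(x)$. Each bin filled so far holds exactly $k$ items, and $k\bar v=L^2$. So the sum of $v-\bar v$ over such a bin is minus its wasted space. Consequently
$$\sum_{x\in A}(v(x)-\bar v)=\sum_{\text{items read}}(v-\bar v)+\text{wasted space so far}.$$
The right side has absolute value at most $n^{2/3}+O(n^\alpha)$. This is below $N^{0.9}$, because $N\ge n^{3/4}/5$.

The early rounds waste $O(n^\alpha)$ in total. The late rounds have $\rho=k/(k-2)$ and waste $O((n^{3/4})^{2/k})$, which is $O(n^\alpha)$ for $k\ge3$. □

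## 7 Multi-dimensional bin-packing

For $d\ge3$, Theorem 1 shows that guillotine packings cannot reach the exponent $1-2/d$. We therefore replace each box of a tiling by a sheared grid.

Fix an integer $M\ge2$. Let $\Theta$ be the antisymmetric $d\times d$ matrix with $\Theta_{ii'}=2^{i'}$ for $i<i'$. Given $z\in(0,1]^d$ and $h>0$, define for integer vectors $c$
$$\omega_i(c)=\begin{cases}c_iz_i+h\big((\Theta c)_i+V_{i,c}\big),&0<c_i<M,\\ c_iz_i,&c_i\in\{0,M\}.\end{cases}$$
The $V_{i,c}$ are independent and uniform on $[-1/4,1/4]$. The *sheared grid* consists of the boxes
$$\prod_i\,[\omega_i(c-e_i),\ \omega_i(c)],\qquad c\in\{1,\dots,M\}^d.$$
Box $c$ has sides $z+h\xi^{(c)}$, where $\xi$ is bounded and its law does not depend on $z$ or $h$. A *line in direction $i$* is a set of $M$ boxes whose indices differ only in $c_i$. The numbers $\xi_i^{(c)}$ add up to zero along each such line.

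**Lemma 9** *There is a $C_2=C_2(d,M)$ such that, if $\min_iz_i\ge C_2h$, the sheared grid is a packing of the box with sides $Mz$, with wasted space $O(h^2)$.*

**Proof** Choose $C_2$ so that $|\omega_i(c)-c_iz_i|<z_i/2$ always. Then all boxes have positive sides and lie in the large box. Consider two boxes $c$ and $c+\sigma$. If $|\sigma_i|\ge2$ for some $i$, they are separated in direction $i$. If $\sigma=\pm e_i$, they lie on opposite sides of a common wall.

In the remaining case $\sigma\in\{-1,0,1\}^d$ has at least two nonzero entries. If $\sigma_i\ne0$, the signed gap between the two boxes in direction $i$ is at least $h(\sigma_i(\Theta\sigma)_i-1/2)$. The integers $\sigma_i(\Theta\sigma)_i$ add up to zero, by antisymmetry. For the least $i$ with $\sigma_i\ne0$, the term is a nonempty signed sum of distinct powers of 2, so it is not zero. Hence some term is at least 1, and the boxes are separated in that direction.

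Finally, expand the total volume $\sum_c\prod_i(z_i+h\xi_i^{(c)})$ in powers of $h$. The linear term vanishes because the sums along lines are zero. So the total volume is $M^dv(z)+O(h^2)$. □

Let $J^-$ be the largest multiple of $M^d$ below $\kappa-1$, and $J^+$ the smallest multiple above it.

**Lemma 10** *There is an $L_2$, depending only on $d$ and $f$, such that if $L/M\ge L_2$, then (4) holds and $(\{J^-,J^+\},\rho)$ is admissible with $\rho=\dfrac{dM}{2(M-1)}$.*

**Proof** For $J=J^\pm$ we have $|\Delta(x,J)|\le M^d+1$, and $J\ge L^d/2$ when $L/M$ is large. So (2) and (4) hold for a suitable $L_2$.

Apply Lemma 3 to a bin of side $L/M$, with centre $x/M$, with $J/M^d$ other boxes, and with density $g=I_{x,J}/J$. Enlarge the tiling by the factor $M$. Its centre is now $x$. Replace each other box $Mz$ by an independent sheared grid with $h=\sqrt\varepsilon$. Then shorten every side of every new box by an independent uniform amount in $[0,\varepsilon]$.

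This gives a random list $Y$ of $J$ boxes. Let $w_{x,J}$ be its density on the event that $Y\in Q^J$ and that all the vectors $z$ satisfy $\min_iz_i\ge C_2h$. Lemma 9 gives (R1).

Before restriction to this event, the intensity of $Y$ is $I_{x,J}$ convolved with the law of a vector of length $O(h)$. The function $I_{x,J}$ is a linear combination of $f$ and $vf$ with bounded coefficients. So this intensity tends to $I_{x,J}$ in $L^1$ as $h\to0$, uniformly in $x$. The excluded event has probability $O(h)$. This gives (R2).

Now fix a nonempty set $S$ of positions and one position $l_0\in S$. For each direction $i$ and each line in direction $i$ contained in $S$, mark the $i$-th side of one box of that line, other than $l_0$. The number $r$ of marked sides satisfies
$$r\le d\lfloor|S|/M\rfloor\le d(|S|-1)/(M-1).$$

Different lines use different variables $V$. Any $M-1$ of the $M$ numbers $\xi_i^{(c)}$ along a line form an invertible affine image of the $M-1$ variables $V$ of that line. Hence, given the tiling, the $d|S|-r$ unmarked sides have joint density $O(h^{-(d|S|-r)})$. Each marked side has conditional density at most $1/\varepsilon=h^{-2}$, because of its own shortening.

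Moreover, the conditional density at $y$ vanishes unless the vector $z$ belonging to position $l_0$ is within $O(h)$ of $y^{(l_0)}$. This has probability $O(h^d)$, since the tiling has bounded intensity. Altogether,
$$w^S_{x,J}=O\big(h^{-d(|S|-1)-r}\big)=O\big(\varepsilon^{-\rho(|S|-1)}\big)=O\big((N/B)^{|S|-1}\big).$$
This implies (R3) for $N\ge B$. Summing over at most $N$ roots gives (R4). □

**Theorem 3** *Let $d\ge2$ and let $f$ be regular. There is an $L_0=L_0(d,f)$ such that, for every $L\ge L_0$,*
$$E[W_n]=\Omega\big(n^{1-2/d}\big)\qquad\text{and}\qquad E[W_n]=O\big(n^{1-2/d+L_0/L}\big).$$

**Proof** The lower bound follows from Theorem 1. For the upper bound put $L_0=2L_2$ and $M=\lfloor L/L_2\rfloor$. Then $M\ge2$ and $M\ge L/L_0$. Lemmas 6 and 10 give the exponent
$$1-\frac1\rho=1-\frac2d+\frac2{dM}\le1-\frac2d+\frac{L_0}L.\qquad\square$$

## 6′ Remarks

Allowing rotations through right angles changes the probability in Lemma 2 by at most a factor $(d!)^j$. Theorems 2 and 3 therefore also hold when such rotations are allowed.

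Three questions remain open here. We do not determine the power of $\log n$ in Theorem 2. For $d\ge3$ and fixed $L$, our bounds locate the exponent only between $1-2/d+\Omega(L^{-d})$ and $1-2/d+O(1/L)$. Finally, the upper bounds need large bins. For the unit bins of [4, 12], only the lower bounds of Theorem 1 apply.

## References

[1] R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *J. Combin. Theory Ser. A*, 43:196–204, 1986.

[2] J. L. Bentley, D. S. Johnson, F. T. Leighton, C. C. McGeoch and L. A. McGeoch. Some unexpected expected behavior results for bin packing. *STOC 84*, pages 279–288, 1984.

[3] A. Bölcskei. Filling space with cubes of two sizes. *Publ. Math. Debrecen*, 59:317–326, 2001.

[4] E.-C. Chang, W. Wang and M. S. Kankanhalli. Multidimensional on-line bin-packing: An algorithm and its average-case analysis. *Information Processing Letters*, 48:121–125, 1993.

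[5] E. G. Coffman Jr. and P. W. Shor. Packings in two dimensions: Asymptotic average-case analysis of algorithms. *Algorithmica*, 9:253–277, 1993.

[6] D. Eppstein, E. Mumford, B. Speckmann and K. Verbeek. Area-universal and constrained rectangular layouts. *SIAM J. Comput.*, 41:537–564, 2012.

[7] P. Erdős and R. L. Graham. On packing squares with equal squares. *J. Combin. Theory Ser. A*, 19:119–123, 1975.

[8] S. Glock, D. Kühn, A. Lo and D. Osthus. The existence of designs via iterative absorption. *Mem. Amer. Math. Soc.*, 284, 2023.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[10] J. Kahn. Asymptotically good list-colorings. *J. Combin. Theory Ser. A*, 73:1–59, 1996.

[11] D. Y. Kang, T. Kelly, D. Kühn, A. Methuku and D. Osthus. Graph and hypergraph colouring via nibble methods: A survey. arXiv:2106.13733, 2021.

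[12] R. M. Karp, M. Luby and A. Marchetti-Spaccamela. A probabilistic analysis of multidimensional bin packing problems. *STOC 84*, pages 289–298, 1984.

[13] F. T. Leighton and P. W. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9:161–187, 1989.

[14] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.
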